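\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\usepackage[ruled,vlined]{algorithm2e}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\D}{\mathbb{D}_+}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\zer}{zer}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}

\title{Explicit Methods with a Perturbed Anchor:\\ Fast Residual Decay and the Price of Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we study how explicit methods for monotone Lipschitz equations depend on their anchor. The Tikhonov flow is nonexpansive in the anchor and has residual $O(t^{-1})$. For its discretization by Bo\c t and Chenchene, we show that the worst-case Lipschitz constant grows exponentially, at the same explicit rate for all vanishing anchoring parameters. This cannot be avoided. Among all deterministic, coordinate-free methods that reach the relative residual $\rho$ with $N$ evaluations, the smallest Lipschitz constant is $\exp(\Theta(1/(N\rho^2)))$. It equals $\exp((2+o(1))/(N\rho^2))$ for $N^{-1}\ll\rho\ll N^{-1/2}$, and a new single-call method attains this value. We also treat perturbations of a fixed size $\delta$. Keeping their amplification bounded costs $\min\{\rho^{-2},\rho^{-1}\log(1/\delta)\}$ evaluations, up to a factor $O(\log(1/\rho))$.
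\end{abstract}

\section{Introduction}

Tikhonov regularization turns a problem with many solutions into one with a distinguished solution that depends well on the data. Let $H$ be a real Hilbert space, let $M\colon H\to H$ be monotone and $L$-Lipschitz continuous, and consider the equation
\begin{equation}\label{eq:problem}
 M(x)=0\,,
\end{equation}
which we assume to be solvable. For an \emph{anchor} $v\in H$ and a suitable vanishing function $\varepsilon$, the trajectories of
\begin{equation}\label{eq:flow}
 \dot x(t)+M(x(t))+\varepsilon(t)(x(t)-v)=0
\end{equation}
converge strongly to the projection of $v$ onto $\zer M$ \cite{cps08}, and the residual can decay like $t^{-1}$ \cite{bn24,spr23}. The limit is a nonexpansive function of $v$. So is $x(t)$ at every time, if the flow starts at the anchor.

For cocoercive $M$, Halpern's iteration \cite{halpern67,lieder21} has both the fast rate and the nonexpansive dependence. Without cocoercivity, Yoon and Ryu in \cite{yr21} obtained the rate $O(k^{-1})$ by anchoring the Extra-Gradient (EG) method. Lee and Kim in \cite{lk21} improved the constant with the Fast Extra-Gradient (FEG) method, and Tran-Dinh and Luo in \cite{tl21} proposed an anchored Popov scheme; see \cite{chen26,sohrabi26} for recent variants. Bo\c t and Chenchene in \cite{bc24} discretized \eqref{eq:flow} with general parameters and obtained the Generalized Extra-Anchored-Gradient (G-EAG) method
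\begin{equation}\label{eq:geag}
 \left\{\begin{aligned}
 y^{k+1}&=x^k-\theta\varepsilon^k(x^k-v)-\theta M(x^k)\,,\\
 x^{k+1}&=x^k-\theta\varepsilon^{k+1}(x^{k+1}-v)-\theta M(y^{k+1})\,.
 \end{aligned}\right.
\end{equation}
They proved that it inherits the strong convergence and the residual decay of the flow. We ask about the remaining property. \emph{Can the parameters in \eqref{eq:geag} be chosen so that the iterates depend stably on the anchor? If not, how much speed must an explicit method give up to be stable?}

Earlier work concerns particular methods. Gorbunov, Loizou and Gidel in \cite{glg22} showed that an EG step can be expansive. Yoon and Ryu in \cite{yr22} proved that FEG with step size below $1/L$ stays within $O(k^{-1})$ of a Halpern iteration for the resolvent, so it is nonexpansive up to an additive error of that order. In convex minimization, Attia and Koren in \cite{ak21} showed that Nesterov's method is exponentially sensitive to its starting point. Closest to our question is the work of Zhang, Yang, Karbasi and He \cite{zykh23}, who studied minimax problems in the reproducibility framework of \cite{ahn22}. For starting points at distance $\delta$ and a duality gap $\rho$, they obtained outputs at distance $O(\delta)$ in two ways: with $O(\rho^{-2})$ forward steps, or with $O(\rho^{-1})$ evaluations, up to logarithms that depend on $\delta$, by solving a regularized problem accurately. Their lower bounds treat accuracy and sensitivity separately. We know of no lower bound that couples the two for \eqref{eq:problem}.

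In this paper, we determine the optimal trade-off between the residual and the Lipschitz constant, including its leading constant. It is attained by Algorithm \ref{alg:main}, which predicts the next operator value by a moving average of the previous ones. We then show that a logarithmic dependence on $\delta$ is necessary when perturbations have a fixed size.

\begin{algorithm}[t]
\caption{Anchored method with averaged prediction}\label{alg:main}
Pick $v\in H$ and $\theta\in(0,\frac1{2L}]$, set $x^0:=v$, $m^0:=0$, $\lambda:=2\theta L$, and\\
\For{$k=0,1,\dots$}{
\[
\left\{\begin{aligned}
 y^{k+1}&:=v+\tfrac{k}{k+1}(x^k-v-\theta m^k)\\
 x^{k+1}&:=v+\tfrac{k}{k+1}(x^k-v)-\theta M(y^{k+1})\\
 m^{k+1}&:=(1-\lambda)\tfrac{k}{k+1}m^k+\lambda M(y^{k+1})
\end{aligned}\right.
\]}
\end{algorithm}

\subsection{Contribution}
Let $\rho$ denote the relative residual, $N$ the number of evaluations of $M$, and $K$ the Lipschitz constant of the output as a function of $v$. Our results are the following.
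\begin{itemize}
\item For every vanishing sequence $(\varepsilon^k)_k$, the worst-case Lipschitz constant of the $k$-th iterate of G-EAG is $(1+3\theta^2L^2+\theta^4L^4)^{k/2+o(k)}$, cf.~Corollary \ref{cor:vanishing}.
\item Over all deterministic, coordinate-free methods, the least value of $\log K$ has order $1/(N\rho^2)$. It is asymptotic to $2/(N\rho^2)$ for $N^{-1}\ll\rho\ll N^{-1/2}$, cf.~Theorem \ref{thm:lipschitz}.
\item Amplifying perturbations of size $\delta$ by at most a constant factor requires
\[
N=\Omega\Big(\min\Big\{\frac1{\rho^{2}},\frac{\log(1/\delta)}{\rho\log(1/\rho)}\Big\}\Big),
\]
cf.~Theorem \ref{thm:finite}. The better of Algorithm \ref{alg:main} and G-EAG with constant $\varepsilon^k$ matches this up to the factor $\log(1/\rho)$, cf.~Corollary \ref{cor:constant}.
\end{itemize}

\subsection{Background and Preliminaries}
By scaling, we assume from now on that $L=1$ and that the anchor is within distance $1$ of a solution. Thus a \emph{problem} is a pair $(M,v)$, where $M$ is monotone and $1$-Lipschitz on some real Hilbert space and $\dist(v,\zer M)\le1$.

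A \emph{method with $N$ evaluations} produces the \emph{queries} $p^0,\dots,p^{N-1}$ and the \emph{output} $p^N$ by
\begin{equation}\label{eq:method}
 p^k=v-\sum_{j<k}h_{k,j}M(p^j)\quad\text{for }0\le k\le N\,,
\end{equation}
where $h_{k,j}\in\R$ is an arbitrary function of the Gram matrix $(\la M(p^i),M(p^l)\ra)_{i,l<k}$. This is the usual linear span assumption, with coefficients that do not depend on a choice of coordinates. They need not be bounded or continuous. Line searches, restarts, adaptive anchoring and Anderson acceleration are therefore covered, provided that every evaluation is counted. With $x^0=v$, $k$ iterations of G-EAG form a method with $2k$ evaluations, and $N$ iterations of Algorithm \ref{alg:main} form one with $N$ evaluations.

A method is \emph{$\rho$-accurate} if $\|M(p^N)\|\le\rho$ for every problem. For $K\ge1$ and $\delta\ge0$, it is \emph{$(K,\delta)$-stable} if
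\begin{equation}\label{eq:stable}
 \|p^N(M,v)-p^N(M,v')\|\le K(\|v-v'\|+\delta)\quad\text{for all problems }(M,v),\ (M,v')\,.
\end{equation}
For $\delta=0$ this is Lipschitz continuity. For $\delta>0$ it is equivalent, up to a factor $2$ in $K$, to the requirement in \cite{zykh23} that anchors at distance at most $\delta$ give outputs at distance at most $K\delta$. To see this, subdivide the segment $[v,v']$.

For $\mu>0$, we call a pair of vectors $(a,b)$ \emph{$\mu$-admissible} if
\[
 \la a,b\ra\ge\mu\|a\|^2\quad\text{and}\quad\|b\|\le(1-\mu)\|a\|\,.
\]
An operator is $\mu$-admissible if it is $\mu$-strongly monotone and $(1-\mu)$-Lipschitz. It then has a unique zero, and adding an $\eta$-Lipschitz map with $\eta<\mu$ leaves it $(\mu-\eta)$-admissible. We write $\D:=\{z\in\C: |z|\le1,\ \re z\ge0\}$ and regard $\C^n$ as a real Euclidean space. A polynomial is \emph{multi-affine} if it has degree at most one in each variable.

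\subsection{Continuous Time Analysis}
The analysis of Algorithm \ref{alg:main} imitates two known computations, which we recall as a guide. Take $\varepsilon(t)=1/t$ and $x(0)=v$ in \eqref{eq:flow}, as in \cite{spr23}. The functional
\[
 \psi(t):=\frac{t^2}{2}\|M(x(t))\|^2+t\la M(x(t)),x(t)-v\ra
\]
satisfies $\dot\psi=-t^2\la\frac{d}{dt}M(x),\dot x\ra\le0$, which gives $\|M(x(t))\|\le2/t$. Next, $X(t):=tx(t)$ solves $\dot X=v-tM(X/t)$. For two anchors, $\varphi:=\|X-X'\|$ therefore satisfies $\dot\varphi\le\|v-v'\|$, which gives $\|x(t)-x'(t)\|\le\|v-v'\|$.

A forward step of length $\theta$ can expand distances by $\sqrt{1+\theta^2}$. Reaching the time $2/\rho$ in $N$ such steps suggests a total expansion of $\exp(2/(N\rho^2))$. Forward steps alone do not preserve the residual bound. We will see that it can be restored at no leading-order cost in stability, and that no method does better.

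\section{A General Framework for the Stability of Explicit Methods}

We first establish the discrete counterparts of the two estimates above. We then develop a device that turns one run of an arbitrary method into two diverging runs, and apply it to two hard problems.

\subsection{Technical Lemmas}

The first proof uses the Lyapunov function of FEG \cite{lk21}. Here we do not show that it decreases at each step, but only that its increments have a nonpositive sum.

\begin{lemma}[$\psi$-Analysis]\label{lem:psi}
For every problem and every $N\ge1$, Algorithm \ref{alg:main} satisfies $\|M(x^N)\|\le\frac{2}{\theta N}$.
\end{lemma}
\begin{proof}
Set $g^k:=kM(x^k)$, $d^k:=(k+1)M(y^{k+1})$, $n^k:=km^k$ and
$\psi^k:=\frac\theta2\|g^k\|^2+\la g^k,x^k-v\ra$. The update of $x^k$ gives
\[
 k(x^{k+1}-x^k)=-(x^{k+1}-v)-\theta d^k\,,\qquad (k+1)(x^{k+1}-x^k)=-(x^k-v)-\theta d^k\,.
\]
Multiplying $\la M(x^{k+1})-M(x^k),x^{k+1}-x^k\ra\ge0$ by $k(k+1)$, we get
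$\la g^{k+1},x^{k+1}-v+\theta d^k\ra\le\la g^k,x^k-v+\theta d^k\ra$. With $b^k:=d^k-g^k$, this reads
\begin{equation}\label{eq:dpsi}
 \psi^{k+1}-\psi^k\le\frac\theta2\big(\|g^{k+1}-d^k\|^2-\|b^k\|^2\big)\,.
\end{equation}
Let $e^k:=d^k-n^k$. Since $(k+1)(x^{k+1}-y^{k+1})=-\theta e^k$, we have $\|g^{k+1}-d^k\|\le\theta\|e^k\|$. From $n^{k+1}=(1-\lambda)n^k+\lambda d^k$ we obtain
\[
 e^{k+1}=b^{k+1}+(g^{k+1}-d^k)+(1-\lambda)e^k\,,\qquad e^0=b^0\,.
\]
As $\lambda=2\theta\le1$, it follows that $\|e^{k+1}\|\le\|b^{k+1}\|+(1-\theta)\|e^k\|$. Minkowski's inequality yields $\theta^2\sum_{k<N}\|e^k\|^2\le\sum_{k<N}\|b^k\|^2$. Summing \eqref{eq:dpsi} therefore gives $\psi^N\le\psi^0=0$. For the zero $x^*$ nearest to $v$, we conclude that
\[
 \frac\theta2\|g^N\|^2\le\la g^N,v-x^N\ra\le\la g^N,v-x^*\ra\le\|g^N\|\,.\qedhere
\]
\end{proof}

\begin{lemma}[$\varphi$-Analysis]\label{lem:phi}
In Algorithm \ref{alg:main}, the map $v\mapsto x^N$ is Lipschitz continuous with constant $\exp\big(\frac12N\theta^2(1+2\theta)^3\big)$.
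\end{lemma}
\begin{proof}
With the notation above, set $Q^k:=kx^k-\theta n^k$, $U^k:=kx^k+\frac\theta\lambda n^k$ and $c:=\frac{\lambda^2}{1+\lambda}$. Direct substitution gives $(k+1)y^{k+1}=Q^k+v$ and
\begin{gather*}
 kx^k=\frac{Q^k+\lambda U^k}{1+\lambda}\,,\qquad U^{k+1}=v+\frac{U^k+\lambda Q^k}{1+\lambda}\,,\\
 Q^{k+1}=c(U^k+v)+(1-c)(Q^k+v)-\theta(1+\lambda)d^k\,.
\end{gather*}
Write $[\,\cdot\,]$ for the difference of a quantity between two runs, and let $w:=[Q^k+v]$. Then $\la[d^k],w\ra\ge0$ and $\|[d^k]\|\le\|w\|$. Using $1-c\ge\frac1{1+\lambda}$, we get
\[
 \|(1-c)w-\theta(1+\lambda)[d^k]\|\le\sqrt{(1-c)^2+\theta^2(1+\lambda)^2}\,\|w\|\le(\gamma-c)\|w\|\,,
\]
where $\gamma:=1+\frac12\theta^2(1+\lambda)^3$. Hence $\varphi^k:=\max\{\|[Q^k]\|,\|[U^k]\|\}$ satisfies $\varphi^0=0$ and $\varphi^{k+1}\le\gamma(\varphi^k+\|[v]\|)$. Thus $N\|[x^N]\|\le\varphi^N\le N\gamma^N\|[v]\|$.
\end{proof}

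We turn to lower bounds. For a fixed method, one can plant unfavourable Jacobians along a trajectory, as in \cite{ak21}. An adaptive method might detect them and react. We prevent this by making both perturbed runs exact isometric copies of one given run.

\begin{lemma}[Mirror runs]\label{lem:mirror}
Let $0<\mu\le\frac18$, let $E,E'$ be Euclidean spaces, and let $M\colon E\to E$ be $\mu$-admissible with zero $x^*$. Let $\xi(x):=\xi_0+Wx$, where $W\colon E\to E'$ is linear and
\[
 \|W\|\le\mu^{12}\,,\qquad \xi_0\ne0\,,\qquad\|x^*\|+\|\xi_0\|\le1\,.
\]
Let $(p^k)_k$ be the run of a $(K,\delta)$-stable method on $(M,0)$, and suppose that $(\xi(p^k),WM(p^k))$ is $\mu$-admissible for every $k<N$. Then
\[
 \|\xi(p^N)\|\le K\big(\|\xi_0\|+\tfrac\delta2\big)\,.
\]
\end{lemma}
\begin{proof}
Let $\Gamma:=WM$. Both $\xi$ and $\Gamma$ are $\|W\|$-Lipschitz. Where $\xi(x)\neq0$, define
\[
 e:=\frac{\xi}{\|\xi\|}\,,\qquad \gamma:=\frac{\Gamma}{\max\{\|\xi\|,\|\Gamma\|/(1-\mu)\}}\,,\qquad B:=\max\{\la\gamma,e\ra,\mu\}I+\gamma e^\top-e\gamma^\top .
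\]
The skew part of $B$ has norm $\|\gamma-\la\gamma,e\ra e\|$, so $\|B\|^2\le\mu^2+(1-\mu)^2$. Hence $B$ is $\frac\mu2$-admissible. Almost everywhere, the derivatives of $e$, $\gamma$ and $B$ are bounded by $1$, $2$ and $9$ times $\|W\|/\|\xi\|$, respectively. At a query, the hypothesis gives $B\xi=\Gamma$.

Let $\chi(r):=\min\{1,\max\{0,\mu(r^{1/8}-1)\}\}$. This function vanishes on $[0,1]$, equals $1$ beyond $r_\mu:=(1+1/\mu)^8\le3\mu^{-8}$, and satisfies $0\le r\chi'(r)\le(\chi(r)+\mu)/8$. For $u\in E'$, put
\[
 G(x,u):=(1-\chi)B(x)u+\chi\frac u2\,,\qquad\text{with }\chi=\chi\Big(\frac{\|u\|}{\|\xi(x)\|}\Big)\,,
\]
and $G(x,u):=u/2$ if $\xi(x)=0$. Since $\|G(x,u)-u/2\|\le\frac32r_\mu\|\xi(x)\|$, the map $G$ is continuous. Moreover,
\begin{equation}\label{eq:interp}
 G(p^k,\pm\xi(p^k))=\pm WM(p^k)\quad\text{for all }k<N\,.
\end{equation}
The matrix $(1-\chi)B+\frac\chi2I$ is $(\frac\mu2+\frac7{16}\chi)$-admissible, and $\partial_uG$ differs from it by at most $\frac3{16}(\chi+\mu)$ in norm. So $\partial_uG$ is $\frac\mu4$-admissible. Also $\|\partial_xG\|\le10r_\mu\|W\|\le\frac{\mu}{16}$.

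Let $S:=(I-W^\top W)^{1/2}$, and define on $E\times E'$
\[
 \widetilde M(X,u):=\big(SM(S^{-1}X),\,G(S^{-1}X,u)\big)\,.
\]
From $\la Sa,Sb\ra=\la a,b\ra-\la Wa,Wb\ra$ we see that $SMS^{-1}$ is $\frac\mu2$-admissible and $\|S^{-1}\|\le2$. Thus the Jacobian of $\widetilde M$ is $\frac\mu8$-admissible almost everywhere. The map $\widetilde M$ is continuous, and locally Lipschitz outside a proper affine subspace. Integration along generic segments shows that it is monotone and $1$-Lipschitz. It vanishes at $(Sx^*,0)$, so $(\widetilde M,v_\pm)$ are problems for $v_\pm:=(0,\pm\xi_0)$.

The maps $U_\pm x:=(Sx,\pm Wx)$ are linear isometries, and \eqref{eq:interp} says that $\widetilde M(v_\pm+U_\pm p^k)=U_\pm M(p^k)$. By induction, the method sees the same Gram matrices on $(\widetilde M,v_\pm)$ as on $(M,0)$, and its runs are $(v_\pm+U_\pm p^k)_k$. The anchors are at distance $2\|\xi_0\|$ and the outputs at distance $2\|\xi(p^N)\|$. The claim follows from \eqref{eq:stable}.
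\end{proof}

Our first application attaches a single polynomial to any method. For fixed coefficients, it is the AN-stability function of Runge--Kutta theory \cite{bb79}. The passage through spectral measures is borrowed from lower bounds for linear equations \cite{nem92}; see \cite{sa25} for the role of the half-disc there.

\begin{lemma}[Stability polynomial]\label{lem:poly}
Suppose that some method with $N$ evaluations is $\rho$-accurate and $(K,0)$-stable. Then there is a real multi-affine polynomial $P$ in $N$ variables such that
\begin{equation}\label{eq:poly}
 P(0)=1\,,\qquad |P|\le K\ \text{ on }\D^N\,,\qquad |zP(z,\dots,z)|\le\rho\ \text{ for }z\in\D\,.
\end{equation}
\end{lemma}
\begin{proof}
Fix a finite set $Z$ in the interior of $\D$, a probability vector $\nu$ on $Z$, and $r\in(0,1)$. Let $A$ be the diagonal operator on $\C^Z$ with entries $z\in Z$, and let $a:=r(\sqrt{\nu_z})_z$. On $\C^Z\times\R^N$, define
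\[
 M(x,y):=\Big(A(x+a),\ \frac y2+\eta\sum_{k<N}q_k(x,y)e_k\Big)\,,\qquad q_k:=\min\big\{1,\dist(\cdot,\{p^0,\dots,p^{k-1}\})\big\}\,.
\]
Here $(e_k)_k$ is the standard basis, $q_0:=1$, and $(p^k)_k$ is the run from $v=0$. The definition is not circular, because $q_l(p^k)=0$ for $l>k$. For small $\mu,\eta>0$, the operator $M$ is $\mu$-admissible and its zero has norm less than $1$.

Call $k<N$ \emph{new} if $p^k$ differs from all earlier queries. By induction, the second component of $p^k$ lies in the span of $e_0,\dots,e_{k-1}$. That of $M(p^k)$ lies in the span of $e_0,\dots,e_k$, with a nonzero coefficient on $e_k$ if $k$ is new. So the values $M(p^k)$ at new indices are linearly independent. Merging repeated queries, write $p^k=-\sum_jc_{k,j}M(p^j)$, and define
\[
 P_k(\zeta):=1-\sum_jc_{k,j}\zeta_jP_j(\zeta)\quad\text{for }0\le k\le N\,,
\]
where both sums run over the new indices $j<k$. Each $P_k$ is multi-affine and depends only on $\zeta_0,\dots,\zeta_{k-1}$. By induction, the first component of $p^k$ is $((P_k(z,\dots,z)-1)a_z)_z$. Accuracy therefore gives
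\begin{equation}\label{eq:L2}
 r^2\sum_{z\in Z}\nu_z|zP_N(z,\dots,z)|^2\le\rho^2\,.
\end{equation}

Let $\zeta$ lie in the interior of $\D^N$. By linear independence, there is a real-linear map $\overline W$ into $\C$ with $\overline WM(p^j)=\zeta_jP_j(\zeta)$ for all new $j$. Then $1+\overline Wp^k=P_k(\zeta)$ for all $k$. After decreasing $\mu$, all pairs $(1+\overline Wp^k,\overline WM(p^k))$ with $k<N$ are $\mu$-admissible. Lemma \ref{lem:mirror}, with $\xi_0=\tau$, $W=\tau\overline W$ and small $\tau>0$, gives $|P_N(\zeta)|\le K$. By continuity,
\begin{equation}\label{eq:Pbound}
 |P_N|\le K\quad\text{on }\D^N\,.
\end{equation}

The real multi-affine polynomials with the first two properties in \eqref{eq:poly} form a compact convex set $\mathcal P$. Letting $r\to1$ in \eqref{eq:L2}, we have shown that
\[
 \max_\nu\min_{P\in\mathcal P}\sum_{z\in Z}\nu_z|zP(z,\dots,z)|^2\le\rho^2\,.
\]
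The sum is convex in $P$ and linear in $\nu$. By the minimax theorem, one $P\in\mathcal P$ has the third property on all of $Z$. Since $Z$ was arbitrary, compactness of $\mathcal P$ and continuity finish the proof.
\end{proof}

The previous proof gives no control on the size of the perturbation, because queries may be arbitrarily close to each other. For $\delta>0$ we need a different problem. We use a resisting oracle in the tradition of \cite{ny83}, which acts on $\ell$ length scales at once. After the run, we perturb at a scale on which the method has spent few queries.

\begin{lemma}[Multiscale analysis]\label{lem:scales}
Let $\rho\le\frac1{200}$, let $\ell$ be an integer with $1\le\ell\le1/\rho$, and let $\delta\le\rho^{60\ell}$. If a method with $N\le\rho^{-2}$ evaluations is $\rho$-accurate and $(K,\delta)$-stable, then
\[
 \frac1\rho\le240K\Big(\sqrt N+\frac{2N}{\ell}\Big)\,.
\]
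\end{lemma}
\begin{proof}
\emph{Step 1: the operator.} We work on $\R\times(\R^N)^{\ell+1}$, with points $x=(t,x_0,\dots,x_\ell)$, $x_s=(x_{s,j})_{0\le j<N}$, and anchor $v=0$. Set
\[
 \mu:=\rho^3\,,\qquad\sigma_s:=\rho^{12(s+1)}\,,\qquad r_s:=\rho^5\sigma_s\,,\qquad R_s:=\rho^{-6}\sigma_s\,.
\]
Let $\omega(t):=\min\{1,\max\{0,1-2t\}\}$, $\omega_0:=1$, and $\omega_s:=\omega$ for $s\ge1$. Given the queries, let $d_0:=+\infty$, $d_k:=\min_{j<k}\|p^k-p^j\|$ and $I_s:=\{k<N:d_k\ge r_s\}$. With the maps $F_I$ of Lemma \ref{lem:selection}, whose values are probability vectors supported in $I$, define
\begin{equation}\label{eq:hard}
\begin{gathered}
 Y_s(x):=F_{I_s}\Big(\Big(\frac{x_{s,j}}{\sigma_s}-\frac jN-\frac{\|x-p^j\|}{R_s}\Big)_{j}\Big)\,,\\
 M(x):=4\mu x+\Big(-4\rho\,\omega(t),\ \big(\sigma_s\omega_s(t)Y_s(x)\big)_{0\le s\le\ell}\Big)\,.
\end{gathered}
\end{equation}
To generate the queries, we answer $p^k$ by \eqref{eq:hard} with $I_s\cap[0,k]$ in place of $I_s$. This involves only $p^0,\dots,p^k$. By induction,
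\begin{equation}\label{eq:support}
 p^k_{s,j}=0\quad\text{if }j\ge k\text{ or }j\notin I_s\,.
\end{equation}

We check that these answers agree with the final operator. Fix $k<N$ and $s$, and let $a$ be the argument of $F_{I_s}$ at $x=p^k$. Passing repeatedly to a nearest earlier query, we find an index
\begin{equation}\label{eq:rep}
 i\in I_s\quad\text{with}\quad i\le k\quad\text{and}\quad\|p^k-p^i\|\le Nr_s\le\rho^3\sigma_s\,.
\end{equation}
As $p^i_{s,i}=0$, we have $a_i\ge-\frac iN-2\rho^3>-\frac{i+1}N$. For $j>k$ we have $a_j\le-\frac jN<a_i$. By Lemma \ref{lem:selection}(ii) and (iii), $F_{I_s}(a)$ is supported in $[0,k]$ and equals $F_{I_s\cap[0,k]}(a)$, as required. Since $a_i>-1$, Lemma \ref{lem:selection}(ii) also gives
\begin{equation}\label{eq:active}
 Y_s(p^k)_j>0\quad\Longrightarrow\quad\frac{p^k_{s,j}}{\sigma_s}\ge-5+\frac{\|p^k-p^j\|}{R_s}\,.
\end{equation}

If the factors $\omega_s(t)$ and the distances $\|x-p^j\|$ are frozen, the second summand of $M$ acts blockwise, and is monotone and $\frac12$-Lipschitz. Its dependence on $x$ through the frozen quantities has Lipschitz constant at most
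\[
 \sum_{s=0}^\ell\Big(2\sigma_s+\frac{\sigma_s\sqrt N}{2R_s}\Big)\le2\rho^4\le\mu\,.
\]
So $M$ is $\mu$-admissible. Its zero has $0<t^*<\frac12$ and $\|x^*_s\|\le\sigma_s/(4\mu)$, whence $\|x^*\|\le\frac34$.

\emph{Step 2: accuracy forces a large total weight.} For $t\le\frac14$, the first component of $M$ is at most $\mu-2\rho<-\rho$. Hence the output has $t>\frac14$. For $s\ge1$, the linear form $\Lambda_s(x):=\frac t{4\rho}+\sum_jx_{s,j}/\sigma_s$ satisfies $\Lambda_s(M(x))=4\mu\Lambda_s(x)$, so it vanishes along the run. Therefore
\begin{equation}\label{eq:weight}
 \sum_{j\in I_s}\frac{|p^N_{s,j}|}{\sigma_s}\ge\frac1{16\rho}\quad\text{for }1\le s\le\ell\,.
\end{equation}

\emph{Step 3: choice of a scale.} The intervals $[r_s,12R_s)$ are disjoint. Fix $s\in\{1,\dots,\ell\}$ such that $\mathcal T:=\{k<N:r_s\le d_k<12R_s\}$ has at most $N/\ell$ elements. Call $j\in I_s$ \emph{crowded} if some query $p^k$ satisfies
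\[
 \rho^3\sigma_s<\|p^k-p^j\|<5R_s\,.
\]
Let $j\notin\mathcal T$ be crowded, so that $d_j\ge12R_s$. The index $i$ attached to $k$ by \eqref{eq:rep} satisfies $i\ne j$ and $\|p^i-p^j\|<6R_s$. This forces $i>j$, and hence $i\in\mathcal T$. The points $p^j$ with $d_j\ge12R_s$ are at least $12R_s$ apart, so different $j$ give different $i$. Thus at most $2N/\ell$ indices are crowded.

\emph{Step 4: stability bounds the weights.} We consider two kinds of pairs $(J,w)$. Either $J$ consists of one crowded index and $w:=5$, or $J$ is the set of all uncrowded indices of $I_s$ and $w:=\rho$. In both cases $|J|w^2\le25$, and
\begin{equation}\label{eq:sign}
 Y_s(p^k)_j\Big(\frac{p^k_{s,j}}{\sigma_s}+w\Big)\ge0\quad\text{for all }j\in J,\ k<N\,.
\end{equation}
Indeed, this follows from \eqref{eq:active} if $w=5$ or $\|p^k-p^j\|\ge5R_s$. Otherwise $\|p^k-p^j\|\le\rho^3\sigma_s$, and it follows from $p^j_{s,j}=0$.

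Define the affine map
\[
 \bar\xi(x)=\bar\xi_0+\overline Wx:=\Big(\Big(\frac{x_{s,j}}{\sigma_s}+w\Big)_{j\in J},\ \rho\Big(\frac{x_{0,j}}{\sigma_0}+6\Big)_{j<N},\ 4\Big)\,.
\]
Then $\|\bar\xi_0\|\le9$, $\|\bar\xi(x)\|\ge4$, $\|\overline W\|\le1/\sigma_s$, and
\[
 \overline WM(x)=4\mu(\bar\xi(x)-\bar\xi_0)+\big(\omega(t)(Y_s(x)_j)_{j\in J},\ \rho Y_0(x),\ 0\big)\,.
\]
At each query, \eqref{eq:sign} and \eqref{eq:active} for the block $0$ yield
\begin{align*}
 \la\overline WM,\bar\xi\ra&\ge2\mu\|\bar\xi\|^2-162\mu+\rho^2\ge\mu\|\bar\xi\|^2\,,\\
 \|\overline WM\|&\le4\mu(\|\bar\xi\|+9)+1+\rho\le\tfrac12\|\bar\xi\|\,.
\end{align*}
So Lemma \ref{lem:mirror} applies to $\xi:=\tau\bar\xi$ with $\tau:=\mu^{12}\sigma_s\ge\rho^{60\ell}\ge\delta$. It gives $\|\bar\xi(p^N)\|\le10K$, and hence
\[
 \Big(\sum_{j\in J}\Big|\frac{p^N_{s,j}}{\sigma_s}\Big|^2\Big)^{1/2}\le10K+5\le15K\,.
\]
The uncrowded indices thus contribute at most $15K\sqrt N$ to the sum in \eqref{eq:weight}, and each crowded index contributes at most $15K$. This proves the claim.
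\end{proof}

\subsection{Main Results}

Let $K^*(N,\rho)$ be the infimum of all $K$ for which some method with $N$ evaluations is $\rho$-accurate and $(K,0)$-stable.

\begin{theorem}[Optimal Lipschitz constant]\label{thm:lipschitz}
For $\frac4N\le\rho\le\frac18$,
\begin{equation}\label{eq:main}
 \frac{1}{1000\,N\rho^2}\le\log K^*(N,\rho)\le\frac{2}{N\rho^2}\Big(1+\frac4{N\rho}\Big)^3\le\frac{16}{N\rho^2}\,.
\end{equation}
Moreover,
\begin{equation}\label{eq:sharp}
 \log K^*(N,\rho)=\frac{2+o(1)}{N\rho^2}\qquad\text{as }N\rho\to+\infty\text{ and }N\rho^2\to0\,.
\end{equation}
The upper bounds are achieved by Algorithm \ref{alg:main} with $\theta=\frac2{N\rho}$.
\end{theorem}
\begin{proof}
The upper bounds follow from Lemmas \ref{lem:psi} and \ref{lem:phi}. For the lower bounds, consider a $\rho$-accurate and $(K,0)$-stable method. By Lemma \ref{lem:poly}, we may apply Lemma \ref{lem:extremal}. Write $\kappa:=1/(N\rho^2)$.

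If $\kappa\le16$, Lemma \ref{lem:extremal}(ii) gives $\log K\ge\frac12\log(1+\frac9{4096}\kappa)\ge\frac\kappa{1000}$. If $\kappa\ge16$, we use Lemma \ref{lem:extremal}(i) with $T=1/\rho$ and $a=T/N\le\frac14$. Since $Ta=Na^2=\kappa$ and $\cos a\ge e^{-2a^2/3}$, we get
\[
 K\ge\frac\pi{32}(e^\kappa-1)e^{-2\kappa/3}\ge e^{\kappa/6}\,.
\]
This proves \eqref{eq:main}.

For \eqref{eq:sharp}, fix $\eta\in(0,1)$ and take $T=2(1-\eta)/\rho$ and $a=T/N$. Then $\rho\to0$, $a\to0$, $Ta\to+\infty$ and $2-\rho(T+4)\to2\eta$. Lemma \ref{lem:extremal}(i) yields
\[
 \log K\ge Ta+N\log\cos a-O_\eta(1)=(1+o(1))\frac{T^2}{2N}=(2+o(1))(1-\eta)^2\kappa\,.
\]
Finally, let $\eta\to0$.
\end{proof}

\begin{remark}[Three regimes]
A residual bound $C/N$ with $C\ge4$ forces $K\ge\exp(N/(1000C^2))$ for $N\ge8C$. A bounded Lipschitz constant limits the residual to the order $N^{-1/2}$, which is also the rate recently proved for anchored forward steps \cite{surina26,cz26}. No $\frac18$-accurate method is nonexpansive, however many evaluations it uses.
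\end{remark}

\begin{theorem}[Perturbations of fixed size]\label{thm:finite}
There is an absolute constant $c>0$ with the following property. If $\rho\le\frac1{200}$ and $0<\delta\le\rho^{60}$, then every $\rho$-accurate and $(K,\delta)$-stable method uses
\[
 N\ge c\min\Big\{\frac1{K^2\rho^2},\ \frac{\log(1/\delta)}{K\rho\log(1/\rho)}\Big\}
\]
evaluations.
\end{theorem}
\begin{proof}
We may assume $N\le\rho^{-2}$. Let $\ell\ge1$ be the integer part of $\min\{\frac1\rho,\frac{\log(1/\delta)}{60\log(1/\rho)}\}$. Lemma \ref{lem:scales} shows that $\sqrt N\ge\frac1{480K\rho}$ or $N\ge\frac{\ell}{960K\rho}$. Since $K\ge1$, either alternative gives the claim.
\end{proof}

\subsection{Choices of $\varepsilon^k$}

We now return to G-EAG, started at $x^0=v$.

\paragraph{Vanishing:} This case contains all parameter sequences admitted in \cite{bc24}. None of them changes the exponential growth rate.

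\begin{corollary}\label{cor:vanishing}
Let $\theta\in(0,1)$, $\varepsilon^k\ge0$ and $\varepsilon^k\to0$. Let $K_k$ be the least $K$ for which $k$ iterations of \eqref{eq:geag} are $(K,0)$-stable. Then
\[
 \lim_{k\to+\infty}K_k^{1/k}=\Theta:=\sqrt{1+3\theta^2+\theta^4}\,.
\]
\end{corollary}
\begin{proof}
For the lower bound, run G-EAG on the operator in the proof of Lemma \ref{lem:poly}. Each query after the first contains the latest operator value with a nonzero coefficient, so all queries are new. Hence $P_{2k}(\zeta)$ is the iterate $\xi^k\in\C$ obtained from \eqref{eq:geag} with $v=1$, when the $j$-th evaluation is replaced by multiplication with $\zeta_j$. The bound \eqref{eq:Pbound} did not use accuracy, so $K_k\ge|\xi^k|$.

Take zero multipliers in the first $k_0$ iterations, so that $\xi^{k_0}=1$. Afterwards, take $-i$ at $x^k$ and $i$ at $y^{k+1}$. Then
\[
 \xi^{k+1}=(1+\theta^2-i\theta)\xi^k+O(\varepsilon^k+\varepsilon^{k+1})(1+|\xi^k|)\,,\qquad|1+\theta^2-i\theta|=\Theta\,.
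\]
For any $\Theta'\in(1,\Theta)$ and large $k_0$, induction gives $|\xi^k|\ge(\Theta')^{k-k_0}$.

For the upper bound, let $\xi,\nu,\eta,\xi^+,b,a$ denote the differences of $x^k$, $v$, $y^{k+1}$, $x^{k+1}$, $\theta M(x^k)$, $\theta M(y^{k+1})$ between two runs. They satisfy
\begin{gather*}
 \eta=\xi-\theta\varepsilon^k(\xi-\nu)-b\,,\qquad(1+\theta\varepsilon^{k+1})\xi^+=\xi+\theta\varepsilon^{k+1}\nu-a\,,\\
 \la b,\xi\ra\ge0\,,\qquad\|b\|\le\theta\|\xi\|\,,\qquad\la a,\eta\ra\ge0\,,\qquad\|a\|\le\theta\|\eta\|\,.
\end{gather*}
Suppose first that $\varepsilon^k=\varepsilon^{k+1}=0$ and $\|\xi\|=1$. Then $\|\eta\|^2\le1+\theta^2$, and $\xi=c\eta+\xi^\perp$ with $c>0$ and $\xi^\perp\perp\eta$. The product $\|\eta\|\|\xi^\perp\|$ is the area of the parallelogram spanned by $\xi$ and $b$, so it is at most $\theta$. Thus $-\la a,\xi\ra\le\theta^2$, and
\[
 \|\xi^+\|^2\le1+2\theta^2+\theta^2(1+\theta^2)=\Theta^2\,.
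\]
In general, the constraints are closed and homogeneous, and all the vectors lie in a space of dimension at most four. By compactness, $\|\xi^+\|\le(\Theta+o(1))\max\{\|\xi\|,\|\nu\|\}$ as $k\to+\infty$, uniformly over all problems. Iterating this inequality completes the proof.
\end{proof}

\paragraph{Constant:} With a constant parameter, G-EAG solves a regularized equation at a linear rate. This is the stabilization strategy of \cite{zykh23}, and Theorem \ref{thm:finite} shows that it is close to optimal until $\log(1/\delta)$ reaches $1/\rho$.

\begin{corollary}\label{cor:constant}
Let $\rho\le\frac1{200}$ and $0<\delta\le\rho^{60}$. Let $N^*$ be the least number of evaluations of a $\rho$-accurate and $(2,\delta)$-stable method. There are absolute constants $c,C>0$ such that
\[
 \frac c\rho\min\Big\{\frac1\rho,\frac{\log(1/\delta)}{\log(1/\rho)}\Big\}\le N^*\le\frac C\rho\min\Big\{\frac1\rho,\log\frac1\delta\Big\}\,.
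\]
\end{corollary}
\begin{proof}
The lower bound is Theorem \ref{thm:finite}. By \eqref{eq:main}, Algorithm \ref{alg:main} needs at most $\lceil24\rho^{-2}\rceil$ evaluations.

Now take $\theta=\frac12$ and $\varepsilon^k=\varepsilon:=\rho/2$ in \eqref{eq:geag}. Let $x_\varepsilon$ be the zero of $M_\varepsilon:=M+\varepsilon(I-v)$. The map $v\mapsto x_\varepsilon$ is the resolvent of $M/\varepsilon$, so it is firmly nonexpansive. Hence $\|v-x_\varepsilon\|\le1$ and $\|M(x_\varepsilon)\|\le\varepsilon$. Let $w:=x^k-\theta M_\varepsilon(y^{k+1})$. Expanding the square and using $\theta(1+\varepsilon)\le1$, we get
\begin{align*}
 \|w-x_\varepsilon\|^2&=\|x^k-x_\varepsilon\|^2-2\theta\la M_\varepsilon(y^{k+1}),y^{k+1}-x_\varepsilon\ra\\
 &\quad+\theta^2\|M_\varepsilon(y^{k+1})-M_\varepsilon(x^k)\|^2-\|y^{k+1}-x^k\|^2\\
 &\le\|x^k-x_\varepsilon\|^2-2\theta\varepsilon\|y^{k+1}-x_\varepsilon\|^2\,.
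\end{align*}
Since $(1+\theta\varepsilon)x^{k+1}=w+\theta\varepsilon y^{k+1}$, convexity gives $(1+\theta\varepsilon)\|x^{k+1}-x_\varepsilon\|^2\le\|x^k-x_\varepsilon\|^2$. After $O(\rho^{-1}\log(1/\delta))$ iterations we have $\|x^k-x_\varepsilon\|\le\delta/2$. The method is then $\rho$-accurate and $(1,\delta)$-stable.
\end{proof}

\section{Conclusion}
We have shown that the fast residual decay of the Tikhonov flow and its nonexpansive dependence on the anchor cannot both survive an explicit discretization. For the Lipschitz constant, the trade-off is determined up to absolute constants in the exponent, and with its exact leading constant between the rates $N^{-1}$ and $N^{-1/2}$. For perturbations of a fixed size, a factor $\log(1/\rho)$ remains between our bounds, except when $\delta\le\rho^{1/\rho}$, and we do not claim that the dependence on $K$ in Theorem \ref{thm:finite} is sharp. The lower bounds concern methods of the form \eqref{eq:method} and general monotone operators in unrestricted dimension. We leave open their extension to randomized or coordinate-dependent methods, and to saddle operators.

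\appendix
\section{Appendix}

\subsection{An Extremal Problem for Multi-Affine Polynomials}
The contour integral below adapts the classical proof of Bernstein's inequality through M.~Riesz's interpolation formula.

\begin{lemma}\label{lem:extremal}
Let $P$ be a real multi-affine polynomial in $N$ variables satisfying \eqref{eq:poly} with $\rho\le\frac18$.
\begin{itemize}
\item[(i)] For $T\ge2$ and $0<a\le\frac\pi4$, we have $K\ge\frac\pi{16}\big(2-\rho(T+4)\big)(e^{Ta}-1)\cos^Na$.
\item[(ii)] If $\kappa:=1/(N\rho^2)\le16$, then $K^2\ge1+\frac9{4096}\kappa$.
\end{itemize}
\end{lemma}
\begin{proof}
Write $f(z):=P(z,\dots,z)$.

(i) Interpolating each variable at the points $\pm i$ gives
\[
 |f(z)|\le K\Big(\frac{|1+iz|+|1-iz|}2\Big)^N\quad\text{for all }z\in\C\,.
\]
Let $z=\tan w$, where $w=x+iy$ and $|x|\le\frac\pi4$. The fraction equals $\cosh y/|\cos w|\le1/\cos x$, so $|f(\tan w)|\le K\cos^{-N}x$. On this strip $|\tan w|\le1$, and $|\tan w|\le\frac4\pi|w|$ by the maximum principle. For $0\le x\le\frac\pi4$ we have $\tan w\in\D$, and thus $|\tan(w)f(\tan w)|\le\rho$.

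We integrate
\[
 \Phi(w):=\frac{\tan(w)f(\tan w)}{w^2(1+e^{-Tw})}\cdot\frac{2a}{w+2a}
\]
around the rectangle $-a\le x\le\frac\pi4$, $|y|\le2\pi n/T$, and let the integer $n$ tend to infinity. The horizontal sides contribute nothing in the limit. The residue at $0$ is $\frac12$. The other poles are $w_j=i\pi(2j+1)/T$, and the moduli of their residues add up to at most
\[
 \sum_{j\in\mathbb Z}\frac{\rho}{T|w_j|^2}=\frac{\rho T}4\,.
\]
After division by $2\pi$, the right side of the rectangle contributes at most $\frac{2\rho}{\pi(1-e^{-\pi T/4})}\le\rho$. On the left side, $|w+2a|=|w|$ and $|1+e^{-Tw}|\ge e^{Ta}-1$. Since $\frac1{2\pi}\int_\R\frac{2a}{a^2+y^2}\,dy=1$, the residue theorem gives
\[
 \frac12\le\frac{\rho T}4+\rho+\frac4\pi\cdot\frac{K}{(e^{Ta}-1)\cos^Na}\,,
\]
which is the claim.

(ii) Let $r:=\frac1{2\sqrt N}=\frac12\rho\sqrt\kappa\le2\rho$. By Parseval's identity on $\{\pm i\}^N$, the squares of the coefficients of $P$ sum to at most $K^2$. The Cauchy--Schwarz inequality gives
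\[
 |f(r)-1|^2\le(K^2-1)\big((1+r^2)^N-1\big)\le K^2-1\,.
\]
Hence $K-f(r)\le2\sqrt{K^2-1}$. On the other hand, $h(w):=K-\re f(\frac w{1+w})$ is nonnegative and harmonic on the right half-plane. By Harnack's inequality, $h(t)/t$ is nonincreasing for $t>0$. We compare $t=\frac r{1-r}$ with $t=\frac{2\rho}{1-2\rho}\le\frac83\rho$ and use $|f(2\rho)|\le\frac12$. This gives $K-f(r)\ge\frac{3r}{16\rho}=\frac3{32}\sqrt\kappa$, and the claim follows.
\end{proof}

\subsection{A Monotone Selection Map}
The following map is a Lipschitz substitute for the subgradient of $a\mapsto\max_{j\in I}a_j$ that selects the first maximizer.

\begin{lemma}\label{lem:selection}
Let $\emptyset\ne I\subseteq\{0,\dots,N-1\}$ and $a\in\R^N$. There is a unique probability vector $y=F_I(a)$ supported in $I$ such that every $j$ with $y_j>0$ maximizes $a_j-4\sum_{l\le j}y_l$ over $I$. It depends only on $(a_j)_{j\in I}$, and the following hold.
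\begin{itemize}
\item[(i)] $F_I$ is monotone and $\frac12$-Lipschitz.
\item[(ii)] If $y_j>0$ and $i\in I$, then $a_j\ge a_i-4$. If also $i<j$, then $a_j\ge a_i$.
\item[(iii)] If $y$ is supported in $I'\subseteq I$, then $F_{I'}(a)=y$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $(Cy)_j:=\sum_{l\le j}y_l$. The defining property is the variational inequality $\la4Cy-a,y'-y\ra\ge0$ for all probability vectors $y'$ supported in $I$. Since $\la Cw,w\ra=\frac12\|w\|^2+\frac12(\sum_jw_j)^2$, it is strongly monotone and has a unique solution. Adding the inequalities for $a$ and $a'$ gives
\[
 \la a-a',F_I(a)-F_I(a')\ra\ge2\|F_I(a)-F_I(a')\|^2\,,
\]
which proves (i). Item (ii) follows from $a_j-a_i\ge4((Cy)_j-(Cy)_i)$, and (iii) from uniqueness.
\end{proof}

\end{document}
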